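\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ropt}{R^{\mathrm{opt}}}
\allowdisplaybreaks

\title{\bf The Graphical Horseshoe Attains the Bayes Oracle Risk for Edge Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sagar, Banerjee, Datta and Bhadra asked for the Bayes oracle risk of edge selection under $0$--$1$ loss in a Gaussian graphical model, and conjectured that global-local shrinkage priors attain it. We find this risk, with its exact constant, and prove the conjecture for sparse networks satisfying a diagonal dominance condition. The dimension $p$ may be any power of the sample size $n$, the degrees may grow almost as fast as $n^{1/2}$, and the edge strengths may range from the detection limit up to a small constant. The optimal rule is the one already in use: select an edge when its middle $50\%$ credible interval, under the graphical horseshoe or horseshoe-like posterior, excludes zero. We give a necessary and sufficient condition on the global parameter for its optimality. The rule then matches even an oracle that is told every other entry of the precision matrix. For edges of constant strength it strictly improves on thresholding the ideal de-biased statistic. The proof shows that, for almost all pairs, the exact full-likelihood posterior reduces to that of a single normal mean, even when $p\gg n$.
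\end{abstract}
\noindent{\it Keywords:} Bayes optimality under sparsity; global-local priors; graphical models; multiple testing; posterior concentration.

\section{Introduction}

The usual output of a Gaussian graphical model is a list of edges, and a natural measure of its quality is the number of wrong entries on the list. The graphical horseshoe (Li et al., 2019) and the graphical horseshoe-like prior (Sagar et al., 2021) select edges well in simulations. Their theory, however, concerns estimation. Sagar et al.\ (2021) give the posterior convergence rate $\{(p+s)\log p/n\}^{1/2}$ in Frobenius norm for a graph with $s$ edges and $p<n$. In their concluding section they ask for the risk of the Bayes oracle under $0$--$1$ loss. They conjecture that global-local priors with suitable tails and global parameter reach it.

A convergence rate cannot decide this question. For a sparse graph with edges of constant strength, an optimal rule must have a false positive rate of about $1/(pn^{1/2})$, and must also locate the detection boundary to within a factor $1+o(1)$. This requires the marginal posterior of a single entry, on data events of very small probability. That marginal integrates about $p^2/2$ other entries over the positive definite cone, against a prior that is not log-concave. When $p>n$, the sample covariance is singular and the Frobenius rate diverges.

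We carry out this edgewise analysis. Suppose each pair is an edge with probability $q$, and the non-zero entries have scale $\psi$. Under the assumptions of Section~\ref{sec:theory}, the oracle risk is asymptotically the expected number of edges with
\[
n\,\sigma_{ii}\sigma_{jj}\,\omega_{ij}^2\le 2\log(n^{1/2}\psi/q),
\]
where $\omega_{ij}$ and $\sigma_{ij}$ are the entries of the true precision and covariance matrices. The graphical horseshoe and horseshoe-like priors with global scale $\tau=q/(n\psi)$ attain this risk. For bounded degrees and edges of constant strength, one can simply take $\tau=1/(np)$.

\subsection{Earlier Work and the Present Contribution}

Asymptotic Bayes optimality under sparsity was formulated by Bogdan et al.\ (2011) for independent normal means. In that model, Datta and Ghosh (2013) showed that the horseshoe attains the oracle risk up to a constant, and Ghosh and Chakrabarti (2015) obtained the exact constant for horseshoe-type priors. Paul et al.\ (2025) proved sharp minimaxity under the same loss. Selection by horseshoe credible intervals was studied by van der Pas et al.\ (2017). In all of these works the posterior factorizes given the global parameter. Banerjee et al.\ (2026) develop horseshoe multiple testing procedures and apply them to graphical models in simulations.

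For precision matrices with an unrestricted graph, the contraction results of Banerjee and Ghosal (2015) and Sagar et al.\ (2021) are global and require $p<n$. Results allowing $p\gg n$ have been obtained for decomposable graphs (Lee and Cao, 2021), for a posterior mode (Gan et al., 2019), and for a quasi-posterior (Zhang et al., 2022). Frequentist edge tests rely on de-biased or residual-based statistics (Liu, 2013; Ren et al., 2015; Jankov\'a and van de Geer, 2015). None of these papers identifies the Bayes risk of edge selection.

Theorem~\ref{thm:edge} reduces the marginals of the exact posterior to one-dimensional posteriors. Theorems~\ref{thm:oracle} and~\ref{thm:main} give the oracle risk and characterize the global parameters that attain it. Proposition~\ref{prop:debias} shows that the de-biased statistic, which is efficient for estimating a single entry, is not optimal for selection.

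\section{Formulation of the Prior and the Testing Problem}

Let $X=(X_1,\dots,X_n)$ be a random sample from $\cN_p(0,\Sigma_0)$. Write $\Sigma_0=(\sigma^0_{ij})$, $\Omega_0=\Sigma_0^{-1}=(\omega^0_{ij})$ and $S=(s_{ij})=n^{-1}\sum_kX_kX_k^T$. The letters $e,f$ denote unordered pairs of distinct indices, of which there are $N=p(p-1)/2$. A pair is \emph{null} if $\omega_e^0=0$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry, $\|\cdot\|_1$ the sum of the absolute entries, and $\|\cdot\|_{(1,1)}$ the largest absolute column sum. We put $\ell=\log n$ and $\lambda=(\ell/n)^{1/2}$.

The prior used for inference is
\begin{equation}\label{prior}
\pi(\Omega)\propto\prod_{i<j}\pi_\tau(\omega_{ij})\prod_i\exp(-\omega_{ii}/2)\,\one\{\Omega\succ0\},\qquad \pi_\tau(x)=\tau^{-1}g(x/\tau).
\end{equation}
Here $g$ is a fixed even probability density, non-increasing on $(0,\infty)$, with $g(x)\asymp x^{-1-\alpha}$ for $x\ge1$ and some $\alpha\in(0,1]$. The horseshoe has $\alpha=1$. So does the horseshoe-like density $g(x)=\log(1+x^{-2})/(2\pi)$, whose parameter $a$ in Sagar et al.\ (2021) equals $\tau^2$. On the diagonal we use an exponential prior, as in Wang (2012), in place of a flat one. This makes the posterior $\Pi(\cdot\mid X)$ proper for every $p$. The eigenvalues are not truncated. We measure global shrinkage by
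\[
\theta=(\tau n^{1/2})^\alpha,
\]
which is the order of the $\pi_\tau$-probability that an entry exceeds $n^{-1/2}$.

To define the Bayes risk, let the truth follow a two-groups model. The graph $G$ includes each pair independently with probability $q$, conditionally on all degrees being at most $D$. Given $G$, the entries $\omega^0_e$, $e\in G$, are independent with slab density $\psi^{-1}\varphi(\cdot/\psi)$. The other off-diagonal entries vanish, and the diagonal is deterministic. The degree cap helps to ensure positive definiteness. It is asymptotically inactive if $D\ge3pq$ and $D/\log p\to\infty$.

The risk of a rule $\hat G=\hat G(X)$ under $0$--$1$ loss is $\mathrm{FP}+\mathrm{FN}$, where
\[
\mathrm{FP}=\E|\hat G\setminus G|,\qquad \mathrm{FN}=\E|G\setminus\hat G|.
\]
Its infimum $\Ropt$ over all rules is attained by the \emph{Bayes oracle}, which knows the two-groups model and thresholds its posterior inclusion probabilities at $1/2$. A rule is \emph{asymptotically Bayes optimal} if its risk is $\{1+o(1)\}\Ropt$. The symbols $\P,\E$ average over $\Omega_0$ and $X$, whereas $\P_0,\E_0$ hold $\Omega_0$ fixed.

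\section{Selection Procedure}

Fix $\zeta\in(0,1/2)$. We select a pair when its equal-tailed credible interval of level $1-2\zeta$ excludes zero:
\begin{equation}\label{rule}
\hat G=\bigl\{e:\ \Pi(\omega_e>0\mid X)\notin[\zeta,1-\zeta]\bigr\}.
\end{equation}
The choice $\zeta=1/4$ is the rule of Li et al.\ (2019) and Sagar et al.\ (2021). Their Gibbs samplers apply to \eqref{prior} once $S$ is replaced by $S+n^{-1}I$ and $\tau$ is held fixed.

We compare \eqref{rule} with a one-dimensional problem. For $e=\{i,j\}$, let
\[
I_e=\sigma^0_{ii}\sigma^0_{jj}+(\sigma^0_{ij})^2,\qquad y_e=(nI_e)^{1/2}\omega^0_e,\qquad Z_e=(n/I_e)^{1/2}(\sigma^0_e-s_e).
\]
Thus $I_e$ is the Fisher information for $\omega_e$ when all other entries are known, and $Z_e$ has mean zero and variance one. Let $\nu_e$ be the law of $(nI_e)^{1/2}\omega$ when $\omega\sim\pi_\tau$, and define
\[
\mu_{e,z}(dx)\propto\exp\{-(x-z)^2/2\}\,\nu_e(dx).
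\]
This is the posterior of one normal mean given an observation $z$. We write $\TV_e$ for the total variation distance between $\mu_{e,y_e+Z_e}$ and the marginal posterior of $(nI_e)^{1/2}\omega_e$ under \eqref{prior}.

\section{Theoretical Properties}\label{sec:theory}

Fix a constant $B>2$, which may be arbitrarily large. The quantities $p,D,q,\psi,\varphi$ and $\tau$ may depend on $n$.

\begin{assumption}\label{a:dim}
$p\le n^B$ and $1\le D\le n^{-1/B}\min(p,n^{1/2})$.
\end{assumption}

\begin{assumption}\label{a:tau}
$n^{-3B}\le\theta\le\ell^4D/p$.
\end{assumption}

\begin{assumption}\label{a:class}
Each row of $\Omega_0$ has at most $D$ non-zero off-diagonal entries, $1\le\omega^0_{ii}\le2$, and $\sum_{j\ne i}|\omega^0_{ij}|\le\rho$. Here $\rho\in(0,1/2]$ is a sufficiently small constant depending only on $B$.
\end{assumption}

\begin{assumption}\label{a:two}
In the two-groups model, $1/B\le pq\le D/3$ and $1\le\omega_{ii}^0\le2$. The slab is supported in $[-\rho/D,\rho/D]$. Uniformly in $n$, the density $\varphi$ is bounded above, and bounded away from zero on $[-1,1]$. With
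\[
\theta_*=q/(n^{1/2}\psi),\qquad L=\log(1/\theta_*),
\]
we have $n\psi^2\ge9\max(L,1)$.
\end{assumption}

Assumption~\ref{a:dim} allows any polynomial dimension. Assumption~\ref{a:tau} is a wide working range that contains $\theta_*$. Assumption~\ref{a:class} is the substantive restriction. Its role resembles that of the incoherence condition of Ravikumar et al.\ (2011). It involves no lower bound on the non-zero entries, and $\rho$ does not shrink with $n$. Assumption~\ref{a:two} implies Assumption~\ref{a:class} almost surely, and gives $L\asymp\ell$. Its last condition says that a positive fraction of the edges can be detected.

\subsection{Edgewise Behavior of the Posterior}

The influence of the diagonal and of the other edges on a pair $e=\{i,j\}$ is measured by
\[
w_e=\sum|\sigma^0_{ik}|\,|\sigma^0_{jl}|,
\]
summed over all ordered $(k,l)$ with $\omega^0_{kl}\ne0$ and $\{k,l\}\ne e$. Call $e$ \emph{generic} if $w_e\le\ell^{-3}$. All but a polynomially small fraction of the null pairs are generic; see \eqref{count}. The following result is proved in Appendices~\ref{app:loc} and~\ref{app:edge}.

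\begin{theorem}\label{thm:edge}
Under Assumptions~\ref{a:dim}--\ref{a:class}, there is $C_0=C_0(B)$ such that the following hold for large $n$, uniformly in $\Omega_0$ and $e$.
\begin{enumerate}
\item[(a)] $\E_0\Pi(\|\Omega-\Omega_0\|_\infty>C_0\lambda\mid X)\lesssim n^{-20B}$.
\item[(b)] If $e$ is generic, then $\P_0(\TV_e>1/\ell)\le n^{-1/(2B)}$.
\item[(c)] If $e$ is null, then $\P_0(e\in\hat G)\le\theta n^{1/(4B)}$. If $e$ is also generic, then $\P_0(e\in\hat G)\asymp\theta\ell^{-1-\alpha/2}$.
\end{enumerate}
\end{theorem}

The main difficulty is to rule out overfitting on a densely connected set of variables, which the likelihood rewards when $p>n$. We first show that posterior draws of the \emph{covariance} matrix are entrywise close to $\Sigma_0$. This forces any badly estimated columns of $\Omega$ to form a dense subgraph among themselves. A first moment bound in the marginal model for those variables then excludes such subgraphs. The method of resetting a defective region and bounding the resulting change in weight is borrowed from the Peierls argument of statistical mechanics.

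\subsection{Bayes Risk Results}

Let $\Omega_0^e$ be $\Omega_0$ with the entry $e$ set to zero, and let $J_e$ be the information $I_e$ evaluated at $\Omega_0^e$. Define
\[
R(x)=\E\,\#\{e\in G:\ nJ_e(\omega^0_e)^2\le x^2\}.
\]
The next two theorems are proved in Appendix~\ref{app:risk}.

\begin{theorem}\label{thm:oracle}
Under Assumptions~\ref{a:dim} and~\ref{a:two},
\[
\Ropt=\{1+o(1)\}\,R(\sqrt{2L})\asymp N\theta_*\ell^{1/2}.
\]
The same holds if the decision on each pair $e$ may also use $\Omega_0^e$.
\end{theorem}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:dim}, \ref{a:tau} and~\ref{a:two}, the rule \eqref{rule} satisfies
\[
\mathrm{FN}=\{1+o(1)\}\,R\bigl(\sqrt{2\log(1/\theta)}\bigr),\qquad \mathrm{FP}\asymp N\theta\ell^{-1-\alpha/2}.
\]
It is asymptotically Bayes optimal if and only if
\begin{equation}\label{iff}
\frac{\log\theta}{\log\theta_*}\to1\qquad\text{and}\qquad\theta=o\bigl(\theta_*\ell^{(3+\alpha)/2}\bigr).
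\end{equation}
In particular, the horseshoe and horseshoe-like priors are optimal with $\tau=q/(n\psi)$.
\end{theorem}

At the two ends of the range of edge strengths, the rule can be tuned without knowing $q$ or $\psi$. The first end is the graphical version of the regime of Bogdan et al.\ (2011). The plug-in estimate is of the type introduced by van der Pas et al.\ (2014).

\begin{corollary}\label{cor:weak}
Let Assumption~\ref{a:dim} hold, with $1/B\le pq\le D/3$, $D/\log p\to\infty$ and $\omega^0_{ii}=1$. Let the slab be $\cN(0,\varsigma^2)$ truncated to $[-\rho/D,\rho/D]$, where $2\log(1/q)/(n\varsigma^2)\to C_*\in(0,\infty)$. Then, with $\Phi$ the standard normal distribution function,
\[
\Ropt\sim Nq\{2\Phi(C_*^{1/2})-1\}.
\]
The rule \eqref{rule} is asymptotically Bayes optimal with $\theta=q$. It remains so when $\theta$ is the largest integer power of $2$ not exceeding
\[
N^{-1}\max\bigl[1,\ \#\{e:|s_e|>5(\log(np)/n)^{1/2}\}\bigr].
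\]
\end{corollary}

\begin{corollary}\label{cor:fixed}
Let Assumptions~\ref{a:dim} and~\ref{a:two} hold with $D\ge2$, $\psi$ and $\varphi$ fixed, and with $\varphi$ continuous at zero. Then
\[
\Ropt\sim\frac{2\varphi(0)}{\psi}\Bigl\{\frac{\log(np^2)}n\Bigr\}^{1/2}\,\E\sum_{e\in G}J_e^{-1/2}.
\]
The horseshoe and horseshoe-like priors are asymptotically Bayes optimal with $\tau=1/(np)$. With $\theta=q$, their risk exceeds $\Ropt$ by a factor of order $n^{1/2}/\ell^2$.
\end{corollary}

In this second regime the rest of the network affects the constant. The de-biased estimator of Jankov\'a and van de Geer (2015) approximates $2\Omega_0-\Omega_0S\Omega_0$, whose standardized entries are
\[
T_e=n^{1/2}(2\Omega_0-\Omega_0S\Omega_0)_e\big/\{\omega^0_{ii}\omega^0_{jj}+(\omega^0_e)^2\}^{1/2}.
\]
For a weak edge, $T_e$ carries information $1/(\omega_{ii}^0\omega_{jj}^0)$. This is smaller than $\sigma_{ii}^0\sigma_{jj}^0$ whenever $i$ or $j$ has another neighbor.

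\begin{proposition}\label{prop:debias}
In the setting of Corollary~\ref{cor:fixed}, there is $c>0$ such that, for any deterministic thresholds $t_n$, the rule $\{e:|T_e|>t_n\}$ has risk at least $(1+c)\Ropt$ for large $n$.
\end{proposition}

The corollaries and the proposition are proved in Appendix~\ref{app:cor}.

\section{Concluding Remarks}

Under diagonal dominance, a continuous shrinkage prior selects edges as well as the two-groups oracle, in any polynomial dimension. Ignorance of all the other entries of the precision matrix costs nothing to first order. The correct global parameter reflects the density $\theta_*$ of \emph{weak} edges, which can be much smaller than the proportion $q$ of all edges.

Three questions are not settled here. We have not made $\rho$ explicit, and we do not know whether bounded eigenvalues alone suffice. We treat deterministic and plug-in values of $\tau$, but not the half-Cauchy hyperprior. Finally, the proof uses $\alpha\le1$ to control the total size of the null entries in a row, so tails lighter than the horseshoe's need a different argument.

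\section*{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}

\section{Notation and Auxiliary Lemmas}

Throughout, $n$ is large. The constants $C,C',C_0,C_1,C_2$ depend only on $B$, and in particular not on $\rho$. Constants written $c$, or hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on any fixed quantity. Put
\[
\eta=1/(100B),\qquad r=\lceil22B/\eta\rceil,\qquad k_n=Dn^{4\eta}.
\]
Then $\theta\le\ell^4n^{-100\eta}$, $p\theta\ell=o(k_n)$, and $k_n\lambda$ is at most a negative power of $n$. Write
\[
\Lambda(\Omega)=\tfrac n2\{\log\det\Omega-\tr(S\Omega)\},\qquad \Sigma=\Omega^{-1},\qquad\Delta=\Omega-\Omega_0,\qquad m_{ij}=\min(1,n^{1/2}|\Delta_{ij}|),
\]
and let $\E_\Pi$ denote posterior expectation.

A Neumann series gives $\|\Sigma_0-\operatorname{diag}(1/\omega_{ii}^0)\|_{(1,1)}\le2\rho$, so $\|\Sigma_0\|_{(1,1)}\le2$. Also $\sigma_{ii}^0\ge1/\omega_{ii}^0$. Hence, for every symmetric $U$ with zero diagonal,
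\begin{equation}\label{quad}
1\le I_e\,\omega^0_{ii}\omega^0_{jj}\le1+C\rho,\qquad \tr(\Sigma_0U\Sigma_0U)\le2(1+C\rho)\sum_eI_eU_e^2 .
\end{equation}
In particular $I_e\ge1/4$. By Bernstein's inequality, the event $\cE_0=\{\|S-\Sigma_0\|_\infty\le C\lambda\}$ has probability at least $1-n^{-20B}$ for suitable $C$. The conditions on $g$ give, for all $x>0$,
\begin{equation}\label{priorfacts}
\int_{n^{1/2}|\omega|>x}\pi_\tau\lesssim\theta x^{-\alpha},\qquad\int\min(1,n^{1/2}|\omega|)\pi_\tau(\omega)\,d\omega\lesssim\theta\ell,\qquad\inf_{[-2,2]}\pi_\tau\ge n^{-C}.
\end{equation}
Define $t_0^2=2\log(1/\theta)$ and $t^2=t_0^2+(1+\alpha)\log\log(1/\theta)$. Then $t\asymp\ell^{1/2}$ and $\theta t^{-1-\alpha}\exp(t^2/2)\asymp1$.

We use Cram\'er's moderate deviation theorem (see Saulis and Statulevi\v cius, 1991, Chapter 3). If $Z$ is a standardized sum of $n$ i.i.d.\ variables whose standardized law has a uniformly bounded exponential moment, then $\P(|Z|>x)\sim2\{1-\Phi(x)\}$ uniformly for $0\le x=o(n^{1/6})$. This applies to $Z_e$ and to $T_e-\E_0T_e$.

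\begin{lemma}\label{l:one}
For each $\epsilon>0$ there is $A>0$ with the following property. If $|z|\le t-A/t$, then $|\mu_{e,z}(0,\infty)-1/2|\le\epsilon$. If $|z|\ge t+A/t$, then $\mu_{e,z}\{x:xz>0\}\ge1-\epsilon$.
\end{lemma}

\begin{proof}
Let $M_\pm=\int_0^\infty\exp(\pm zx-x^2/2)\,\nu_e(dx)$. Then $\mu_{e,z}(0,\infty)=M_+/(M_++M_-)$, which increases with $z$. By symmetry it suffices to take $z=t\pm A/t$. By \eqref{priorfacts}, $M_-\to1/2$, and the part of $M_+$ from $(0,t^{-2})$ tends to $1/2$. The part from $(t^{-2},z/2)$ is $\lesssim\theta t^2\exp(3z^2/8)\to0$. The part from $(z/2,\infty)$ is $\asymp\theta z^{-1-\alpha}\exp(z^2/2)\asymp\exp(\pm A)$, with constants free of $A$. Now take $A$ large.
\end{proof}

\begin{lemma}\label{l:mom}
Let $a_e=\min\{1,\theta\exp(Z_e^2/2)\}$. If $\rho$ is small enough, then every set $T$ of at most $r$ pairs satisfies $\E_0\prod_{e\in T}a_e\le(\theta n^\eta)^{|T|}$.
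\end{lemma}

\begin{proof}
Clipping $Z_e$ to $[-t_0,t_0]$ and rounding towards zero shows that
\[
a_e\le2\theta\sum_{b\in\mathbb Z,\ |b|\le t_0}\exp(bZ_e-b^2/2).
\]
Given such $(b_e)_{e\in T}$, let $U$ be symmetric and supported on $T$, with $U_e=b_e(nI_e)^{-1/2}$. By \eqref{quad} and $n\lambda^3\to0$,
\[
\log\E_0\exp\Bigl(\sum_Tb_eZ_e\Bigr)=\tfrac n2\{\tr(U\Sigma_0)-\log\det(I+U\Sigma_0)\}\le\tfrac12(1+C\rho)\sum_Tb_e^2+o(1).
\]
Since $t_0^2\le6B\ell$, the expectation in the lemma is at most $2\{2\theta(2t_0+1)n^{C\rho}\}^{|T|}$. Choose $\rho$ with $C\rho\le\eta/2$.
\end{proof}

For a set $T$ of entries, possibly including diagonal ones, let $\pi^T$ be the product of their unrestricted prior laws. Let $\Omega^{T\leftarrow x}$ be $\Omega$ with these entries replaced by $x$.

\begin{lemma}\label{l:comp}
Suppose that $\Omega^{T\leftarrow x}\succ0$ and $\Lambda(\Omega)-\Lambda(\Omega^{T\leftarrow x})\le\Psi(\omega_T)$ for all $\Omega\in\mathcal A$ and all $x\in\cN$. Then, for every $h\ge0$,
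\[
\E_\Pi\{\one_{\mathcal A}\,h(\omega_T)\}\le\pi^T(\cN)^{-1}\int h\exp(\Psi)\,d\pi^T .
\]
\end{lemma}

\begin{proof}
Condition on the entries outside $T$, and restrict the normalizing integral to $\cN$. At any $\Omega\in\mathcal A$, the conditional density with respect to $\pi^T$ is then at most $\exp\{\Psi(\omega_T)\}/\pi^T(\cN)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:edge}(a)}\label{app:loc}

\noindent\textbf{(i) The covariance matrix.}
We show that $\cG_0=\{\|\Sigma-\Sigma_0\|_\infty\le C_1\lambda\}$ satisfies $\Pi(\cG_0^c\mid X)\le n^{-20B}$ on $\cE_0$, for some $C_1\ge1$.

We use the column decomposition of Wang (2012). Fix $j$. Let $Q$ be the inverse of $\Omega_{-j,-j}$, let $\beta=\Omega_{-j,j}$, and put $\tilde s=s_{jj}+1/n$. The variable $\gamma=\omega_{jj}-\beta^TQ\beta=1/\Sigma_{jj}$ has exactly the gamma posterior with shape $n/2+1$ and rate $n\tilde s/2$. Hence $|\Sigma_{jj}/\tilde s-1|\le C\lambda$ for all $j$, except with posterior probability $n^{-21B}$.

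Given $Q$ and the other entries of $\beta$, the entry $\beta_i$ has density proportional to $\pi_\tau(x)\exp\{-V(x)\}$, where $V(x)=\kappa(x-b)^2/2$ and
\[
\kappa=n\tilde sQ_{ii},\qquad\kappa(b-\beta_i)=-ns_{ij}-n\tilde s(Q\beta)_i=n(\tilde s\,\Sigma_{ij}/\Sigma_{jj}-s_{ij}).
\]
Since $Q_{ii}\le\Sigma_{ii}$, we need only consider $\kappa\le5n$. Suppose $\kappa|b-x|\ge C'n\lambda$. Moving $x$ in the direction of $b$ by any distance in $[\lambda,2\lambda]$ then lowers $V$ by at least $(C'-10)\ell$.

For such $x$ with $|x|\le1$, restrict the normalizing integral to these moves and use \eqref{priorfacts}. This bounds their total conditional probability by $n^{C-C'}$. For such $x$ with $|x|>1$, translate by $\lambda$ and use $\pi_\tau(x\pm\lambda)\asymp\pi_\tau(x)$. This bounds their probability by $O(n^{10-C'})$. With $C'$ large, a union bound gives $|\tilde s\,\Sigma_{ij}/\Sigma_{jj}-s_{ij}|\le C'\lambda$ for all $i\ne j$ with the required probability. The claim follows.

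\medskip\noindent\textbf{(ii) Pairs with a regular endpoint.}
Call an index $j$ \emph{regular} if $\sum_i|\Delta_{ij}|\le\rho$. On $\cG_0$, the identity $\Delta=-\Omega_0(\Sigma-\Sigma_0)\Omega$ gives
\begin{equation}\label{col}
\max_i|\Delta_{ij}|\le3C_1\lambda\Bigl(3+\sum_i|\Delta_{ij}|\Bigr).
\end{equation}
If $j$ is regular, column $j$ of $\Omega$ is within $\ell_1$-distance $2\rho$ of $\omega^0_{jj}$ times the $j$th unit vector. The same identity and \eqref{quad} then give
\begin{equation}\label{reg}
\max_i|\Delta_{ij}|\le12C_1\lambda,\qquad|\Sigma_e-\sigma^0_e+I_e\Delta_e|\le C\rho\lambda\quad\text{for all pairs }e\ni j.
\end{equation}
If $j$ is irregular, then \eqref{col} gives $|\Delta_{ij}|\le m_{ij}(12C_1\lambda/\rho)\sum_l|\Delta_{lj}|$. Summing over $i$,
\begin{equation}\label{irreg}
\sum_im_{ij}\ge\rho/(12C_1\lambda).
\end{equation}

Let $T$ be a set of at most $r$ null pairs. Let $\cG_T$ be the part of $\cG_0$ on which each of them has a regular endpoint. Take $\Omega\in\cG_T$ and $x\in\cN=[-n^{-1/2},n^{-1/2}]^T$, and put $U=\Omega-\Omega^{T\leftarrow x}$. The matrix $U$ involves at most $2r$ indices and has entries $O(\lambda)$, while $\Sigma$ has bounded entries. So the eigenvalues of $\Sigma U$ are $O(\lambda)$, and $\Omega-U\succ0$. By \eqref{quad}, \eqref{reg} and $|U_e-\Delta_e|\le n^{-1/2}$,
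\begin{align*}
\Lambda(\Omega)-\Lambda(\Omega-U)&=n\sum_TU_e(\Sigma_e-s_e)+\tfrac n4\tr(\Sigma_0U\Sigma_0U)+O(n\lambda^3)\\
&\le\sum_T\bigl\{(nI_e)^{1/2}U_eZ_e-\tfrac12nI_eU_e^2+C\rho\ell\bigr\}\le\sum_T\bigl(\tfrac12Z_e^2+C\rho\ell\bigr).
\end{align*}
Choose $\rho$ so that $C\rho\le\eta/2$; this is the last condition on $\rho$. Apply Lemma~\ref{l:comp} and \eqref{priorfacts} to the pairs of $T$ with $a_e<1$, and use $m_e\le1$ for the others. We obtain
\begin{equation}\label{prod}
\E_\Pi\Bigl(\one_{\cG_T}\prod_Tm_e\Bigr)\le\prod_T(n^\eta a_e).
\end{equation}

Let $M_j$ be the sum of $m_e$ over the null pairs $e\ni j$ that have a regular endpoint. Expand $M_j^r$, drop repeated factors, and use \eqref{prod} and Lemma~\ref{l:mom}:
\[
\E_0\E_\Pi(\one_{\cG_0}M_j^r)\lesssim\max(1,p\theta n^{2\eta})^r\le(Dn^{3\eta})^r .
\]
By Markov's inequality and a union bound, $\cG_1=\cG_0\cap\{\max_jM_j\le k_n\}$ satisfies $\E_0\Pi(\cG_1^c\mid X)\lesssim n^{-20B}$.

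\medskip\noindent\textbf{(iii) Excluding irregular indices.}
Fix a set $H$ of $h\ge1$ indices. Let $\mathcal A_H$ be the part of $\cG_1$ on which $H$ is the set of irregular indices. On $\mathcal A_H$, the entries of $\Delta$ outside $H\times H$ are at most $C\lambda$ in absolute value, and their absolute sum in any row is at most $Ck_n\lambda$. Since $k_n+D+1=o(1/\lambda)$, inequality \eqref{irreg} gives
\begin{equation}\label{dense}
\sum_{e\subset H,\ e\text{ null}}m_e\ge ch/\lambda .
\end{equation}
Let $T$ consist of all entries in $H\times H$, including the diagonal. By \eqref{priorfacts} and a Chernoff bound, \eqref{dense} has $\pi^T$-probability at most $\exp(k_nh-ch/\lambda)$.

Let $\cN$ be the set of blocks $x$ that are entrywise within $n^{-1/2}$ of $(\Omega_0)_{HH}$, and whose null entries have absolute sum at most $k_nn^{-1/2}$ in each row. Each diagonal entry or true edge meets its constraint with probability at least $n^{-C}$. The constraints on the null entries can be written as $n^{1/2}|x_e|\le1$ for each $e$, and $\sum_{e\ni j}\min(1,n^{1/2}|x_e|)\le k_n$ for each $j$. By \eqref{priorfacts} and Markov's inequality, their probabilities are $1-O(\theta)$ and at least $1/2$, respectively. They are decreasing events of the independent variables $|x_e|$, and so are positively correlated (Harris, 1960). Hence $\pi^T(\cN)\ge\exp(-Ck_n\ell h)$.

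Take $\Omega\in\mathcal A_H$ and $x\in\cN$, and put $\Omega'=\Omega^{T\leftarrow x}$ and $\Delta'=\Omega'-\Omega_0$. Then $\|\Delta'\|_\infty\le C\lambda$ and $\|\Delta'\|_{(1,1)}\le Ck_n\lambda=o(1)$. Thus $\Omega'$ is diagonally dominant, with a margin bounded away from zero. Let $K,K',K_0$ be the Schur complements on $H$ of $\Omega,\Omega',\Omega_0$; for example, $K=(\Sigma_{HH})^{-1}$. Since $\Omega$ and $\Omega'$ agree outside $H\times H$,
\[
K-K'=\Delta_{HH}-\Delta'_{HH},\qquad\Lambda(\Omega)-\Lambda(\Omega')=\Lambda_H(K)-\Lambda_H(K'),
\]
where $\Lambda_H(K)=\frac n2\{\log\det K-\tr(S_{HH}K)\}$. This is the log-likelihood of the variables in $H$, whose true precision matrix is $K_0$. We have
\begin{equation}\label{stein}
\Lambda_H(K)-\Lambda_H(K_0)=-\tfrac n2\bigl[\tr\{(S-\Sigma_0)_{HH}(K-K_0)\}+\mathrm{St}(K)\bigr],
\end{equation}
where $\mathrm{St}(K)=\tr(K_0^{-1}K)-\log\det(K_0^{-1}K)-h$ is Stein's loss.

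In the identity $K'-K_0=K'(\Omega'^{-1}\Delta'\Sigma_0)_{HH}K_0$, every factor other than $\Delta'$ has bounded $\|\cdot\|_{(1,1)}$ norm, by diagonal dominance. Hence $\|K'-K_0\|_\infty\le C\lambda$ and $\|K'-K_0\|_1\le Ck_n\lambda h$. The spectra of $K'$ and $K_0$ are bounded above and below, so $\mathrm{St}(K')\le Ck_n\lambda^2h$. On $\cE_0$, therefore,
\[
\Lambda_H(K_0)-\Lambda_H(K')\le Ck_n\ell h.
\]

It also follows that $\|K-K_0-\Delta_{HH}\|_1\le C_2k_n\lambda h$. Let $K^*$ minimize $\mathrm{St}$ over the positive definite matrices in this $\|\cdot\|_1$-ball around $K_0+\Delta_{HH}$. It exists and is unique, because $\mathrm{St}$ is strictly convex with compact sublevel sets. The point of this choice is that $K^*$ depends only on $\omega_T$, and not on the data or on the other entries. By \eqref{stein}, $\Lambda_H(K)\le\Lambda_H(K^*)+Ck_n\ell h$ on $\cE_0$. So on $\cE_0$, Lemma~\ref{l:comp} applies with
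\[
\Psi(\omega_T)=\Lambda_H(K^*)-\Lambda_H(K_0)+Ck_n\ell h,
\]
where $\Psi=-\infty$ if the ball contains no positive definite matrix. A likelihood ratio has expectation one. Fubini's theorem and \eqref{dense} now give
\[
\E_0\{\one_{\cE_0}\Pi(\mathcal A_H\mid X)\}\le\exp(Ck_n\ell h-ch/\lambda)\le\exp\{-ch/(2\lambda)\}.
\]
There are at most $p^h$ sets of size $h$. The sum over all non-empty $H$ is therefore smaller than any negative power of $n$.

Let $\cG$ be the part of $\cG_1$ on which every index is regular. For any $C_0\ge12C_1$, we have shown that
\begin{equation}\label{good}
\E_0\Pi(\cG^c\mid X)\lesssim n^{-20B},\qquad\text{and on }\cG:\quad\|\Delta\|_\infty\le C_0\lambda,\quad\|\Delta\|_{(1,1)}\le Ck_n\lambda .
\end{equation}
This proves (a).\qed

\section{Proof of Theorem~\ref{thm:edge}(b) and (c)}\label{app:edge}

We work on the data event $\cE=\cE_0\cap\{\Pi(\cG^c\mid X)\le1/n\}$. By \eqref{good}, $\P_0(\cE^c)\lesssim n^{-19B}\le\theta^2$.

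Fix $e=\{i,j\}$ and consider the window $W=\{|\omega_e-\omega_e^0|\le C_0\lambda\}$. On $\cE_0$ we have $|Z_e|\le C\ell^{1/2}$, and by \eqref{priorfacts} the normalizing constant of $\mu_{e,y_e+Z_e}$ is at least $n^{-C}$. For $C_0$ large, this law therefore puts mass at most $1/n$ outside the rescaled window.

Let $\cG^e\supset\cG$ be the event that $\Delta$, with the entry $e$ set to zero, obeys the two norm bounds in \eqref{good}. This event does not involve $\omega_e$. On $\cG^e$, every $\omega_e\in W$ gives a diagonally dominant matrix, and
\[
\Sigma=\Sigma_0-\Sigma_0\Delta\Sigma_0+\Sigma_0\Delta\Sigma\Delta\Sigma_0,\qquad\|\Sigma_0\Delta\Sigma\Delta\Sigma_0\|_\infty\le Ck_n\lambda^2.
\]
Write $(\Sigma_0\Delta\Sigma_0)_e=I_e\Delta_e+\xi_e$, where $\xi_e$ does not involve $\omega_e$. Then
\begin{equation}\label{score}
\frac{\partial\Lambda}{\partial\omega_e}=n(\Sigma_e-s_e)=(nI_e)^{1/2}Z_e-nI_e\Delta_e-n\xi_e+O(nk_n\lambda^2).
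\end{equation}
The first two terms form the score of the one-dimensional normal model. On $W$, the two log-likelihoods thus differ by a function of oscillation at most $C\ell(|\xi_e|/\lambda+k_n\lambda)$. This also bounds the total variation distance between the two posteriors conditioned on $W$. Averaging over the other entries gives
\[
\TV_e\le C/n+C\ell\{\E_\Pi(\one_\cG|\xi_e|)/\lambda+k_n\lambda\}.
\]

For $f=\{k,l\}$, put $\gamma_{ef}=|\sigma^0_{ik}\sigma^0_{jl}|+|\sigma^0_{il}\sigma^0_{jk}|$, so that $\sum_f\gamma_{ef}\le4$. On $\cG$ we have $|\xi_e|\le C_0\lambda(w_e+\sum_f\gamma_{ef}m_f)$, where the sum is over null $f\ne e$. By \eqref{prod},
\[
\TV_e\le C/n+C\ell\Bigl(w_e+k_n\lambda+n^\eta\sum_{f\ne e}\gamma_{ef}a_f\Bigr).
\]
For generic $e$, the event $\TV_e>1/\ell$ therefore forces $\sum_{f\ne e}\gamma_{ef}a_f\ge n^{-2\eta}$. Markov's inequality and Lemma~\ref{l:mom}, applied to one pair and to two pairs, give
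\begin{equation}\label{joint}
\P_0(\TV_e>1/\ell)\lesssim\theta n^{3\eta},\qquad\E_0\bigl(a_e\one\{\TV_e>1/\ell\}\bigr)\lesssim\theta^2n^{4\eta}.
\end{equation}
The first bound proves (b).

Now let $e$ be any null pair, and suppose $a_e\le n^{-2\eta}$. By \eqref{prod}, the posterior probability of $|\omega_e|\le n^{-1/2}/\ell$ tends to one. On $\cG^e$ the derivative \eqref{score} is $O(n\lambda)$, so the likelihood is constant on this interval up to a factor $1+O(\ell^{-1/2})$. Since $\pi_\tau$ is even, $\Pi(\omega_e>0\mid X)=1/2+o(1)$, and $e$ is not selected. Thus, on $\cE$, selection implies $a_e>n^{-2\eta}$. Lemma~\ref{l:mom} gives $\P_0(e\in\hat G)\lesssim\theta n^{3\eta}$, which proves the first claim of (c).

Suppose that $e$ is also generic. Take $A$ from Lemma~\ref{l:one} with $\epsilon=\frac12\min(\zeta,\frac12-\zeta)$. When $\TV_e\le1/\ell$, the pair is selected if $|Z_e|\ge t+A/t$ and is not selected if $|Z_e|\le t-A/t$. On $\cE$, each of the events $e\in\hat G$ and $|Z_e|\ge t+A/t$ implies $a_e>n^{-2\eta}$. By \eqref{joint},
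\[
\P_0(|Z_e|\ge t+A/t)-O(\theta^2n^{6\eta})\le\P_0(e\in\hat G)\le\P_0(|Z_e|>t-A/t)+O(\theta^2n^{6\eta}).
\]
By Cram\'er's theorem, both tail probabilities are $\asymp t^{-1}\exp(-t^2/2)\asymp\theta\ell^{-1-\alpha/2}$. The error terms are of smaller order.\qed

\section{Proofs of Theorems~\ref{thm:oracle} and~\ref{thm:main}}\label{app:risk}

\noindent\textbf{(i) The function $R$.}
Let $O_e$ be the event that both endpoints of $e$ have fewer than $D$ neighbors in $G\setminus\{e\}$. Condition on $\Omega_0^e$. On $O_e$ the pair is an edge with probability $q$, and otherwise it is null. Hence expected degrees are at most $pq$, and $\P(O_e)\ge1-2pq/D\ge1/3$. With $F(x)$ the slab probability of $[-x,x]$,
\begin{equation}\label{Rform}
R(x)=q\sum_e\E\bigl[\one_{O_e}F\{x(nJ_e)^{-1/2}\}\bigr].
\end{equation}
Since $1/4\le J_e\le C$ and $n\psi^2\ge9L$, the bounds on $\varphi$ give, for $0\le x'\le x$,
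\begin{equation}\label{Rreg}
R(x)-R(x')\lesssim N\theta_*(x-x'),\quad\text{with $\asymp$ in place of $\lesssim$ if }x\le\tfrac32\sqrt L.
\end{equation}
Put $\bar R=N\theta_*\ell^{1/2}$. Then $R(x)\asymp\bar R$ whenever $x\asymp\ell^{1/2}$.

\medskip\noindent\textbf{(ii) A lower bound for every rule.}
Fix $\epsilon\in(0,1)$, and condition on a value of $\Omega_0^e$ for which $O_e$ holds. Let $P_x$ be the law of the data when $\omega_e^0=x$, and suppose $nJ_ex^2\le2(1-\epsilon)L$. Under $P_x$, the variable $\log(dP_x/dP_0)$ has mean $\{1+O(\lambda)\}nJ_ex^2/2$ and variance $O(\ell)$. By Chebyshev's inequality, any rule $\tilde G$ satisfies, uniformly,
\[
P_x(e\in\tilde G)\le o(1)+\exp\{(1-\epsilon/2)L\}\,P_0(e\in\tilde G).
\]
The non-zero $x$ in this range have conditional probability $v\lesssim\ell^{1/2}\exp(-L)$. The conditional risk at $e$ is therefore at least
\[
(1-q)P_0(e\in\tilde G)+v\bigl[1-o(1)-\exp\{(1-\epsilon/2)L\}P_0(e\in\tilde G)\bigr]\ge\{1-o(1)\}v.
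\]
Average, sum over $e$, and let $\epsilon\downarrow0$ using \eqref{Rreg}. Every rule has risk at least $\{1-o(1)\}R(\sqrt{2L})$, even if its decision on $e$ uses $\Omega_0^e$.

\medskip\noindent\textbf{(iii) False positives.}
The matrix $\Omega_0$ has at most $p(D+1)$ non-zero entries, and $\|\Sigma_0\|_{(1,1)}\le2$. So $\sum_ew_e\le4p(D+1)$, and
\begin{equation}\label{count}
\#\{e:w_e>\ell^{-3}/2\}\lesssim pD\ell^3\lesssim Nn^{-1/B}\ell^3 .
\end{equation}
There are $\{1-o(1)\}N$ null pairs. Theorem~\ref{thm:edge}(c) now gives $\mathrm{FP}\asymp N\theta\ell^{-1-\alpha/2}$, the contribution of the non-generic pairs being negligible.

\medskip\noindent\textbf{(iv) False negatives.}
Take $C_0$ large enough that $C_0\ell^{1/2}\ge4t$. On $\cE$, every edge with $|\omega_e^0|>C_0\lambda$ is selected, and $N\P(\cE^c)=o(\bar R)$. Call the remaining edges \emph{weak}. Their expected number is at most $NqF(C_0\lambda)\lesssim\bar R$.

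For a weak edge, $\|\Sigma_0-(\Omega_0^e)^{-1}\|_{(1,1)}\le C\lambda$. Hence $I_e=J_e+O(\lambda)$ and $w_e(\Omega_0)\le w_e(\Omega_0^e)+C\lambda$. Conditioning on $\Omega_0^e$ and using \eqref{count}, the expected number of non-generic weak edges is at most
\[
\frac{qF(C_0\lambda)}{1-q}\sum_e\P(e\text{ is null},\ w_e>\ell^{-3}/2)=o(\bar R).
\]
For a generic weak edge, we have $\TV_e\le1/\ell$ and $|Z_e|\le\ell^{1/4}$ with $\P_0$-probability $1-o(1)$, uniformly. By Lemma~\ref{l:one}, the edge is then missed if $|y_e|\le t-2\ell^{1/4}$ and selected if $|y_e|\ge t+2\ell^{1/4}$. Since $t-t_0\to0$, \eqref{Rreg} yields
\begin{equation}\label{agree}
\E\,\#\bigl\{e\in G:\ \one\{e\in\hat G\}\ne\one\{nJ_e(\omega^0_e)^2>t_0^2\}\bigr\}=o(\bar R).
\end{equation}
In particular, $\mathrm{FN}=\{1+o(1)\}R(t_0)$.

\medskip\noindent\textbf{(v) Conclusion.}
Under \eqref{iff}, we have $\mathrm{FP}=o(\bar R)$ and $R(t_0)\sim R(\sqrt{2L})$. The value $\theta=\theta_*$ satisfies \eqref{iff} and Assumption~\ref{a:tau}. Together with (ii), this proves Theorem~\ref{thm:oracle} and the sufficiency of \eqref{iff}.

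Conversely, suppose the rule is asymptotically Bayes optimal. Then $\mathrm{FP}=O(\bar R)$, so $\theta\lesssim\theta_*\ell^2$ and $\liminf t_0^2/(2L)\ge1$. Hence $\mathrm{FN}\ge\{1-o(1)\}\Ropt$. This forces $\mathrm{FP}=o(\bar R)$, which is the second condition in \eqref{iff}. Since $\sqrt2<3/2$, the lower bound in \eqref{Rreg} forces $\limsup t_0^2/(2L)\le1$, which gives the first.\qed

\section{Proofs of the Corollaries and Proposition~\ref{prop:debias}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Here $\varsigma\asymp\lambda$. Assumption~\ref{a:two} holds with $\psi$ a large multiple of $\varsigma$, and then $\theta_*\asymp q\ell^{-1/2}$ and $L\sim\log(1/q)$. By Chernoff bounds, outside an event whose probability is smaller than any negative power of $n$, the degree cap is inactive and $\max_e|\omega^0_e|\le\varsigma\ell$. In that case
\[
\|\Sigma_0-(2I-\Omega_0)\|_\infty\lesssim D\varsigma^2\ell^2=o(\lambda),
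\]
and $J_e\to1$ uniformly. The formula for $\Ropt$ follows from \eqref{Rform}. Every $\theta\asymp q$ satisfies \eqref{iff}.

Put $u=\{\log(np)/n\}^{1/2}\asymp\varsigma$. By Bernstein's inequality, $\max_e|s_e-\sigma_e^0|\le4u$ except with probability $O((np)^{-5})$. The count defining the plug-in value then lies between $\#\{e:|\omega^0_e|>10u\}$ and $|G|$. Both are $\asymp Nq$ with overwhelming probability. So, outside an event of probability $o(q)$, the plug-in value belongs to a deterministic set of boundedly many values, each $\asymp q$. Sum the bounds on $\mathrm{FP}$ and \eqref{agree} over this set, and use \eqref{Rreg}. The risk is $\{1+o(1)\}\Ropt$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Here $\theta_*\asymp1/(pn^{1/2})$, $2L=\log(np^2)+O(1)$, and $F(x)\sim2x\varphi(0)/\psi$ as $x\to0$. Apply \eqref{Rform} and Theorem~\ref{thm:main} with $\alpha=1$.
\end{proof}

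\begin{proof}[Proof of Proposition~\ref{prop:debias}]
Define $\tilde R$ as $R$, with $1/(\omega^0_{ii}\omega^0_{jj})$ in place of $J_e$, and fix a small $\epsilon>0$. If $t_n\le\{2(1-\epsilon)L\}^{1/2}$, Cram\'er's theorem gives $\mathrm{FP}\gtrsim N\theta_*^{1-\epsilon}L^{-1/2}$, which is of larger order than $\bar R$. Otherwise, Chebyshev's inequality gives
\[
\mathrm{FN}\ge\{1-o(1)\}\tilde R\bigl(\{2(1-2\epsilon)L\}^{1/2}\bigr)\ge\tilde R(\sqrt{2L})-O(\epsilon\bar R).
\]
It remains to show that $\tilde R(\sqrt{2L})-R(\sqrt{2L})\gtrsim\bar R$. By \eqref{Rform}, this difference is at least a constant times
\[
\theta_*\ell^{1/2}\sum_e\E\bigl[\one_{O_e}\{(\omega^0_{ii}\omega^0_{jj})^{1/2}-J_e^{-1/2}\}\bigr].
\]
The term in braces is non-negative. It is bounded away from zero if $|\omega^0_{ik}|\ge\psi/2$ for some $k\notin e$, because $\{(\Omega_0^e)^{-1}\}_{ii}\ge\{\omega^0_{ii}-(\omega^0_{ik})^2/\omega^0_{kk}\}^{-1}$.

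For each $k\notin e$, consider the event that $\{i,k\}$ is the only edge of $G\setminus\{e\}$ meeting $\{i,j,k\}$. It has probability at least $q(1-q)^{3p}$, and it implies $O_e$ because $D\ge2$. These $p-2$ events are disjoint and $pq\asymp1$, so their union has probability bounded away from zero. Given any one of them, $|\omega^0_{ik}|\ge\psi/2$ with probability bounded away from zero. This proves the claim.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Banerjee, S., Castillo, I. and Villers, F. (2026). Multiple testing with the horseshoe. arXiv:2606.30375.

Banerjee, S. and Ghosal, S. (2015). Bayesian structure learning in graphical models. \emph{J. Multivariate Anal.} 136, 147--162.

Bogdan, M., Chakrabarti, A., Frommlet, F. and Ghosh, J. K. (2011). Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. \emph{Ann. Statist.} 39, 1551--1579.

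Datta, J. and Ghosh, J. K. (2013). Asymptotic properties of Bayes risk for the horseshoe prior. \emph{Bayesian Anal.} 8, 111--132.

Gan, L., Narisetty, N. N. and Liang, F. (2019). Bayesian regularization for graphical models with unequal shrinkage. \emph{J. Amer. Statist. Assoc.} 114, 1218--1231.

Ghosh, P. and Chakrabarti, A. (2015). Asymptotic minimaxity, optimal posterior concentration and asymptotic Bayes optimality of horseshoe-type priors under sparsity. arXiv:1510.01307.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 13--20.

Jankov\'a, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. \emph{Electron. J. Stat.} 9, 1205--1229.

Lee, K. and Cao, X. (2021). Bayesian inference for high-dimensional decomposable graphs. \emph{Electron. J. Stat.} 15. arXiv:2004.08102.

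Li, Y., Craig, B. A. and Bhadra, A. (2019). The graphical horseshoe estimator for inverse covariance matrices. \emph{J. Comput. Graph. Statist.} 28, 747--757.

Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. \emph{Ann. Statist.} 41, 2948--2978.

Paul, S., Ghosh, P. and Chakrabarti, A. (2025). Sharp asymptotic minimaxity for multiple testing using one-group shrinkage priors. arXiv:2505.16428.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.} 5, 935--980.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.} 43, 991--1026.

Sagar, K., Banerjee, S., Datta, J. and Bhadra, A. (2021). Precision matrix estimation under the horseshoe-like prior--penalty dual. arXiv:2104.10750.

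Saulis, L. and Statulevi\v cius, V. A. (1991). \emph{Limit Theorems for Large Deviations}. Kluwer.

van der Pas, S., Kleijn, B. and van der Vaart, A. (2014). The horseshoe estimator: posterior concentration around nearly black vectors. \emph{Electron. J. Stat.} 8, 2585--2618.

van der Pas, S., Szab\'o, B. and van der Vaart, A. (2017). Uncertainty quantification for the horseshoe. \emph{Bayesian Anal.} 12, 1221--1274.

Wang, H. (2012). Bayesian graphical lasso models and efficient posterior computation. \emph{Bayesian Anal.} 7, 867--886.

Zhang, R., Yao, Y. and Ghosh, M. (2022). Contraction of a quasi-Bayesian model with shrinkage priors in precision matrix estimation. \emph{J. Statist. Plann. Inference} 221, 154--171.

\endgroup
\end{document}
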